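# A short proof of consistency for the combined estimator of multivariate spatiotemporal Hawkes processes

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the consistency theorem of Yuan, Schoenberg and Bertozzi. The theorem concerns a stationary, subcritical and identifiable spatiotemporal Hawkes process whose triggering density is a step function on a fixed grid. It states that if consistent estimates of the background rates and the triggering matrix are inserted into the likelihood, then the maximizing step heights are consistent too. Our proof rests on one scalar inequality, which controls the error by the score at the true heights divided by a count of events that have exactly one possible parent. The ergodic theorem shows that this ratio tends to zero. No uniform law of large numbers, limiting likelihood, information matrix or compactness assumption is needed.

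**Keywords** Point processes · Consistency · Pseudo maximum likelihood · Nonparametric estimation · Ergodic theorem

## 1 Introduction

Spatiotemporal Hawkes (ST-Hawkes) processes describe events that raise the chance of further events nearby, such as earthquakes (Ogata 1998) and crimes (Mohler et al. 2011). Following Marsan and Lengliné (2008), the triggering density is often modeled by a step function. For the multivariate case, Yuan et al. (2021) proposed an estimator with two stages. The background rates and the triggering matrix come from the generalized method of moments (GMM) of Achab et al. (2017), and the step heights then come from maximum likelihood estimation (MLE). This is a pseudo maximum likelihood estimator in the sense of Gong and Samaniego (1981). Theorem 1 of Yuan et al. (2021) says that the second stage inherits consistency from the first.

There are three established routes to such a result. The first, which Yuan et al. follow, is that of Wald (1949) and Ogata (1978). It controls the log-likelihood uniformly over a compact parameter set and shows that the limit has a well-separated maximum. Yuan et al. import both steps from Ogata's proof. Guo et al. (2018) write this route out for multivariate Hawkes processes, and Davis and Kresin (2026) use it to localize the MLE under compact memory.

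The second route uses concavity (Andersen and Gill 1982; Hjort and Pollard 1993). One finds the limiting likelihood at every parameter value, proves that its maximizer is unique, and applies a lemma on the convergence of concave functions on open sets. Heights equal to zero lie on the boundary and call for extra care.

The third route weighs the score against the curvature of the likelihood, as in self-concordant analysis (Nesterov 2004; Bach 2010; Ostrovskii and Bach 2021). Its cost is a lower bound on a random Hessian matrix. The closest work to ours is that of Moore and Davenport (2018). For Poisson processes with bounded linear intensities, they use strong convexity and concentration inequalities to bound the error of any estimate whose likelihood is at least that of the truth.

We start along the third route and observe that, for a step function, the matrix can be avoided. If an event has exactly one possible parent, its term in the log-likelihood involves a single step height. We keep the curvature of these terms, for the worst estimated height only, and bound all other terms by their tangents. What remains is an inequality in one variable. Histories with few events are a familiar device in proofs of identifiability (see, e.g., Miscouridou and Sulem 2026); here they bound the estimation error directly. Like Yuan et al., we take the consistency of the first stage as given.

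Section 2 recalls the model and the estimator. Section 3 contains the proof, followed by a treatment of boundary effects, and Sect. 4 concludes. The Appendix compares our assumptions with those of the original theorem.

## 2 Multivariate ST-Hawkes processes and the combined estimator

Let $B$ be a bounded planar region or a flat torus, with distance $d$. A point $z=(t,s,u)$ consists of a time $t\in\mathbb R$, a location $s\in B$ and a type $u\in\{1,\dots,U\}$. Integration in $z$ means Lebesgue integration in $(t,s)$ and summation in $u$. The events of the process are written $z_j=(t_j,s_j,u_j)$. Unless stated otherwise, $\sum_j$ runs over the events in $W=W_T=[0,T]\times B\times\{1,\dots,U\}$. For vectors and matrices, $\|\cdot\|_\infty$ is the largest absolute entry.

Fix disjoint bounded cells $V_k=(\tau_k^-,\tau_k^+)\times(r_k^-,r_k^+)\subset(0,\infty)^2$, for $k=1,\dots,p$. An event $z_i$ is a *predecessor* of $z$ in cell $k$ if $(t-t_i,d(s,s_i))\in V_k$. Let $N_{vk}(z)$ be the number of such predecessors of type $v$. The conditional intensity is

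$$\lambda(z)=\mu_u+\sum_{v,k}K_{vu}\,\beta_k\,N_{vk}(z). \tag{1}$$

Here $\mu$ is the vector of background rates and $K$ is the triggering matrix. The $\beta_k\ge0$ are the heights of the triggering density $g=\sum_k\beta_k\mathbb 1_{V_k}$. Thus $\sum_k\beta_k\Delta_k=1$, where $\Delta_k=\pi(\tau_k^+-\tau_k^-)\big((r_k^+)^2-(r_k^-)^2\big)$.

**Assumption 1** (Model) *The process is stationary and every $\mu_u$ is positive. The matrix $K$ is nonnegative and nonzero, with spectral radius less than one. Every cell occurs in $B$: the pairs $(s,s')\in B^2$ with $r_k^-<d(s,s')<r_k^+$ have positive measure.*

We use two textbook facts. The first is the cluster representation (Hawkes and Oakes 1974; Daley and Vere-Jones 2003, Chap. 6). Background events of type $v$ form a Poisson process of rate $\mu_v$. Every event of type $v$ independently has a Poisson process of children of type $u$, with intensity $K_{vu}g$. The families of the background events then form a Poisson process of clusters, whose union is the Hawkes process. This process is ergodic, and its counts in bounded sets have finite variance. In particular,

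$$w(z)=1+\sum_{v,k}N_{vk}(z)$$

has a bounded second moment.

The second fact is a law of large numbers. Let $f(z)$ be a nonrandom function of the type $u$ and the counts $N_{vk}(z)$, with $0\le f\le Cw^2$ for some constant $C$. Such an $f$ is predictable. Hence the defining property of the conditional intensity gives, for every bounded measurable set $D$,

$$\mathbb E\sum_{z_j\in D}\frac{f(z_j)}{\lambda(z_j)}=\mathbb E\int_D f(z)\,\mathrm dz . \tag{2}$$

The ergodic theorem states that $\xi([0,T])/T\to\mathbb E\,\xi([0,1])$ almost surely for any stationary ergodic random measure $\xi$ of finite mean (Daley and Vere-Jones 2008, Sect. 12.2). Applied to the sum and the integral in (2), it yields

$$\frac1T\sum_j\frac{f(z_j)}{\lambda(z_j)}\to m(f),\qquad \frac1T\int_W f\,\mathrm dz\to m(f),\qquad\text{where } m(f)=\mathbb E\int_{W_1}f\,\mathrm dz . \tag{3}$$

We now define the estimator. Let $(K',\mu')$ be the first-stage estimates, with any negative entries of $K'$ set to zero. They may depend on the data in any way.

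**Assumption 2** (First stage) *$(K',\mu')\to(K,\mu)$ in probability.*

Let $a(z)\in\mathbb R^p$ have coordinates $a_k(z)=\sum_vK'_{vu}N_{vk}(z)$. With $(K',\mu')$ inserted, the log-likelihood of candidate heights $b\in\mathbb R^p$ is

$$l(b)=\sum_j\log\big(\mu'_{u_j}+a(z_j)\cdot b\big)-\int_W\big(\mu'_u+a(z)\cdot b\big)\,\mathrm dz, \tag{4}$$

where $\log x=-\infty$ for $x\le0$. The *combined estimator* $\hat\beta$ maximizes $l$ over a set that contains $\beta$. We use only the resulting inequality $l(\hat\beta)\ge l(\beta)$.

## 3 Proposed proof for multivariate ST-Hawkes processes

We first apply (3) to a count and to the score, and then bound the error by their ratio. Fix types $v_*,u_*$ with $K_{v_*u_*}>0$, and write $K'_*=K'_{v_*u_*}$. We work on the event that $K'_*>0$ and $\min_u\mu'_u>0$, whose probability tends to one.

### 3.1 Events with one predecessor

Let $I_k(z)$ indicate that $z$ has type $u_*$ and exactly one predecessor, and that this predecessor has type $v_*$ and lies in cell $k$. Put $n_k=\sum_jI_k(z_j)$. By (3),

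$$n_k/T\to m(\lambda I_k)>0. \tag{5}$$

To see that the limit is positive, take $z$ of type $u_*$ from which cell $k$ has positive volume. By Assumption 1, such points have positive measure. The clusters containing a predecessor of $z$ form a Poisson process whose total mean is at most $\mathbb Ew(z)<\infty$. Those consisting of one childless event of type $v_*$ in cell $k$ have positive mean. So with positive probability there is one cluster of this kind and no other, and then $I_k(z)=1$.

### 3.2 The score at the true heights

Put $\lambda'(z)=\mu'_u+a(z)\cdot\beta$. The score $S=\nabla l(\beta)$ is

$$S=\sum_j\frac{a(z_j)}{\lambda'(z_j)}-\int_Wa\,\mathrm dz=\Big[\sum_j\frac{a(z_j)}{\lambda(z_j)}-\int_Wa\,\mathrm dz\Big]+\sum_j a(z_j)\frac{\lambda(z_j)-\lambda'(z_j)}{\lambda(z_j)\lambda'(z_j)}. \tag{6}$$

Each $a_k$ is a linear combination of the functions $N_{vk}\mathbb 1_{\{\text{type}=u\}}$, with coefficients $K'_{vu}=O_P(1)$. Applying (3) to these functions shows that the bracket is $o_P(T)$.

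For the last sum, let $\varepsilon=\|\mu'-\mu\|_\infty+\|\beta\|_\infty\|K'-K\|_\infty$, which is $o_P(1)$. We have $|\lambda-\lambda'|\le\varepsilon w$, $\|a\|_1\le\|K'\|_\infty w$ and $\lambda'\ge\min_u\mu'_u$. The $\ell_1$ norm of that sum is therefore at most

$$\frac{\varepsilon\,\|K'\|_\infty}{\min_u\mu'_u}\sum_j\frac{w(z_j)^2}{\lambda(z_j)}=\varepsilon\,O_P(T),$$

by (3) with $f=w^2$. Hence

$$\|S\|_1/T\to0\quad\text{in probability}. \tag{7}$$

### 3.3 Consistency guarantee

**Theorem 1** *Under Assumptions 1 and 2, the combined estimator for model (1) satisfies $\hat\beta\to\beta$ in probability as $T\to\infty$. So does every estimator with $l(\hat\beta)\ge l(\beta)$.*

*Proof* Let $h=\hat\beta-\beta$, $\delta=\|h\|_\infty$ and $x_j=a(z_j)\cdot h/\lambda'(z_j)$. Since $l(\hat\beta)\ge l(\beta)>-\infty$, every $x_j$ exceeds $-1$, and

$$0\le l(\hat\beta)-l(\beta)=S\cdot h-\sum_j\big(x_j-\log(1+x_j)\big). \tag{8}$$

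For $x>-1$,

$$x-\log(1+x)=\int_0^1\frac{x^2y}{1+xy}\,\mathrm dy\ \ge\ \frac{x^2}{2(1+|x|)}, \tag{9}$$

and the right side is nonnegative and increasing in $|x|$.

Choose $k$ with $|h_k|=\delta$. At each of the $n_k$ events with $I_k(z_j)=1$,

$$|x_j|=\frac{K'_*\,\delta}{\mu'_{u_*}+K'_*\beta_k}\ge c\,\delta,\qquad\text{where } c=\frac{K'_*}{\mu'_{u_*}+K'_*\|\beta\|_\infty}.$$

Keeping only these events in (8) gives

$$n_k\,\frac{(c\delta)^2}{2(1+c\delta)}\le S\cdot h\le\|S\|_1\,\delta .$$

Thus, once all the counts are positive,

$$\frac{c\delta}{1+c\delta}\le\frac{2\,\|S\|_1}{c\,\min_kn_k}. \tag{10}$$

By Assumption 2, $c$ tends in probability to a positive constant. By (5) and (7), the right side of (10) tends to zero in probability. Therefore $\delta$ does too. □

Inequality (10) also gives a rate. For the functions $f\le w$ used in the bracket of (6), the martingale $\sum_jf(z_j)/\lambda(z_j)-\int_Wf\,\mathrm dz$ has variance $\mathbb E\int_Wf^2/\lambda\,\mathrm dz=O(T)$. The bracket is thus $O_P(T^{1/2})$, and $\|\hat\beta-\beta\|_\infty=O_P(T^{-1/2}+\varepsilon)$.

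### 3.4 Boundary effects

The likelihood (4) involves events shortly before time zero. In practice, $a$ is replaced by $\tilde a$, which counts only predecessors in $W$. In their Eq. (10), Yuan et al. (2021) also replace $\int_W\tilde a_k\,\mathrm dz$ by the closed form

$$\Delta_k\sum_j\sum_uK'_{u_ju}, \tag{11}$$

under their stated assumption that there is no spatial boundary effect. One can make that assumption precise by using a torus, or by letting $B$ grow as in their GMM conditions. The proof covers both.

**Corollary 1** *Under Assumptions 1 and 2, Theorem 1 remains true with $\tilde a$ in place of $a$ in each of the following cases.*

1. *$B$ is fixed and the integral is taken over $W$.*
2. *$B$ is a fixed rectangular torus with sides at least $2\max_kr_k^+$, and (11) is used.*
3. *The process is stationary on $\mathbb R\times\mathbb R^2$ and is observed on $B=[0,X]\times[0,Y]$, with $X,Y,T\to\infty$. Either the integral over $W$ or (11) is used.*

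*Proof* In case 3, the ergodic theorem for space-time shifts gives (3) in probability, with $TXY$ in place of $T$ and a unit cube in place of $[0,1]\times B$. So in all three cases, (5) and (7) hold in probability with the volume $|W|$ as normalization.

Let $R$ bound all lags and distances in the cells. Let $F$ be the set of points that lie within $R$, in time and in space, of both $W$ and its complement. Then $|F|=o(|W|)$. We have $0\le\tilde a\le a$ everywhere, and $\tilde a=a\mathbb 1_W$ outside $F$. In cases 2 and 3, expression (11) is the integral of $\tilde a_k$ over the whole space. With either choice of integral, the new score $\tilde S$ therefore satisfies

$$\|\tilde S-S\|_1\le\|K'\|_\infty\Big(\frac1{\min_u\mu'_u}\sum_{z_j\in F}w(z_j)+\int_Fw\,\mathrm dz\Big).$$

Each $n_k$ changes by at most $\sum_{z_j\in F}w(z_j)$. This sum has mean $O(|F|)$, by (2) with $f=\lambda w$, and so does the integral. Hence (5) and (7) survive the modification. The derivation of (10) is unchanged. □

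## 4 Conclusions

The consistency of the combined estimator follows from the elementary bound (9) and the law of large numbers (3), which is needed only at the true intensity. Events with one predecessor occur at a positive rate for every cell, and they alone supply enough curvature. The set of candidate heights need not be compact or convex, and the true heights may vanish on some cells.

The argument exploits the step form of the density, which is the model of Yuan et al. (2021). The general methods reviewed in Sect. 1 also apply to other families. Like the original proof, ours concerns the maximizer of the likelihood. This includes any exact solution of their linear systems (12)–(13) with positive fitted intensities, since such a solution is a stationary point of a concave function. Neither proof treats the regularized and smoothed approximation used in their computations.

## Appendix: Assumptions for Theorem 1

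Assumption 1 adds nothing to the conditions of Yuan et al. (2021). They assume stationarity, and their requirement that $K$ have spectral norm less than one bounds the spectral radius. A fixed grid is implicit in having a fixed parameter vector $\beta$. With positive probability a point has no predecessor, so their condition that $\lambda$ be almost surely positive gives $\mu_u>0$. If $K=0$, or if some cell does not occur in $B$, then some height has no effect on $\lambda$, contrary to their identifiability condition. Their compactness conditions and their moment conditions on $\log\lambda$ are not used here.

Their GMM conditions serve only to supply our Assumption 2, which is the starting point of their proof. Its source is the following result of Achab et al. (2017, Theorem 2.1 in the arXiv version). Consider a stationary temporal Hawkes process whose triggering matrix has spectral radius less than one. Suppose that the cumulant equations have the unique solution $(I-K^{\mathrm T})^{-1}$, and that the GMM loss is minimized over a compact set containing it. Suppose also that the half-width $H$ of the cumulant window satisfies $H\to\infty$ and $H^2/T\to0$. Then $K'\to K$ in probability.

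The empirical event rates $\hat\Lambda$ converge by the ergodic theorem, so $\mu'=(I-K'^{\mathrm T})\hat\Lambda$ is consistent as well. Yuan et al. adopt this conclusion for their space-time cumulants. We use the same input and do not reprove it. Finally, setting negative entries of $K'$ to zero makes $K'$ the matrix of a nonnegative intensity, and it cannot increase the error in any entry.
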